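# Deterministic subspace-constrained coordinate descent for linear systems with large spectral outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace-constrained randomized coordinate descent (SC-RCD), due to Lok and Rebrova, solves a positive semidefinite system at a rate set by the tail of its spectrum. Its guarantee holds in expectation, and only if a random Nyström approximation is accurate. We show that no randomness is needed. The pivots and blocks can be chosen deterministically so that the rate holds on every input, with no loss for a failure probability and with a pivot count independent of the spectrum. For an $n\times n$ positive definite system with $r\le\sqrt n/\operatorname{polylog}n$ arbitrarily large eigenvalues, an accelerated version takes $O(n^2\sqrt{\bar\kappa_r}\log(1/\epsilon))$ operations and $O(n)$ storage, where $\bar\kappa_r$ is the normalized tail condition number. The proofs rest on a deterministic decomposition of the matrix into small weighted sets of coordinates, each of which approximates the whole matrix. It also yields near-optimal Nyström approximations from a sublinear number of entries.

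## 1 Introduction

Dense positive semidefinite (psd) systems $Ax=b$ underlie kernel regression, Gaussian process inference and second-order optimization. At large scale, the entries of $A\in\mathbb R^{n\times n}$ are generated on demand, and much of the ill-conditioning often comes from $r\ll n$ leading eigenvalues. A solver restricted to matrix–vector products needs about $r$ of them in the worst case [5, 8], or $n^2r$ operations. Several recent solvers avoid this cost by accessing entries directly, and they all use random sampling. *Our aim is to achieve this deterministically and with little memory.*

**Nyström approximations from few entries.** A set $S\subseteq[n]$ of $d$ pivots leaves the residual matrix
$$A^\circ=A-A_{:,S}(A_{S,S})^\dagger A_{S,:}.$$
Its trace is compared with the optimal rank-$r$ error $\tau_r(A)=\sum_{i>r}\lambda_i(A)$. Randomly pivoted Cholesky (RPCholesky) [2] makes the two comparable while reading only the diagonal and the pivot columns.

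**Subspace-constrained coordinate descent.** Lok and Rebrova [1] start from a point with $A_{S,:}x^0=b_S$. Given the residual $g=Ax-b$ and a block $J\subseteq[n]$, their update is
$$\alpha=(A^\circ_{J,J})^\dagger g_J,\qquad x_J\leftarrow x_J-\alpha,\qquad x_S\leftarrow x_S+(A_{S,S})^\dagger A_{S,J}\,\alpha.\tag{1}$$
SC-RCD takes $S$ from RPCholesky and forms each $J$ from $\ell$ independent samples proportional to the diagonal of $A^\circ$. Their main theorem is the following.

**Theorem 1.1** ([1]). *Let $Ax^*=b$, $\delta>0$ and $\rho\in(0,1)$, and suppose that $d\ge r/\delta+r\log\big(\operatorname{tr}A/(\delta\tau_r(A))\big)$. There is an event $\mathcal E$, determined by $S$ and of probability at least $1-\rho$, such that*
$$\mathbb E\big[\|x^k-x^*\|_A^2\mid\mathcal E\big]\le\Big(1-\frac{\lambda^+_{\min}(A)}{\rho^{-1}(1+\delta)\tau_r(A)}\Big)^{k\ell}\|x^0-x^*\|_A^2 .$$

With $\ell=d$, they deduce a bound of $O((n^2+nd^2)\bar\kappa_r\log(1/\epsilon))$ operations and $O(nd)$ storage, where $\bar\kappa_r=\tau_r(A)/((n-r)\lambda^+_{\min}(A))$.

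**Two obstacles to removing randomness.** The first concerns the pivots. Consider a deterministic rule that sees only the diagonal and $c<n$ columns, including those it outputs. Run it on the identity, then replace the principal submatrix on the unseen indices by all ones. The rule behaves identically, but now $\tau_1(A)=c$ and $\operatorname{tr}A^\circ\ge n-c$. Such a rule therefore needs $\Omega(n)$ columns.

The second concerns the blocks. A greedy coordinate does as well as a random one, but finding it requires the whole residual, and each column of $A^\circ$ takes $O(nd)$ operations to form. Thus $n$ greedy steps already cost $O(n^2d)$. SC-RCD shares this overhead among $\ell$ coordinates. Taking the $\ell$ best-scoring coordinates is no substitute, since their columns may nearly coincide.

**Key question.** *Can a deterministic algorithm match the convergence rate, the entry count and the arithmetic cost of SC-RCD?*

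### 1.1 Notation

Eigenvalues are listed in non-increasing order, and $\lambda^+_{\min}$ is the smallest positive one. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_A^2=x^TAx$, and $\operatorname{avg}$ for an arithmetic mean. We set $0/0=0$.

Let $v_j$ be the $j$th column of $A^{1/2}$. These vectors appear only in the analysis. For weights $w\in\mathbb R^n_{\ge0}$, put
$$A[w]=\sum_jw_jv_jv_j^T,\qquad\|g\|_w^2=\sum_jw_jg_j^2,$$
so that $A[\mathbf 1]=A$. Let $P$ be the orthogonal projector onto $\{v_j:j\in S\}^\perp$. Then $A^\circ=A^{1/2}PA^{1/2}$.

We count exact real operations, including square roots, comparisons and entry evaluations. The notation $\tilde O$ hides powers of $\log n$ only. We fix $\omega\in(2,3]$ such that $M\times M$ matrices can be multiplied with $O(M^\omega)$ operations and $O(M^2)$ storage. Inverses, column bases and characteristic polynomials can then be computed deterministically with $\tilde O(M^\omega)$ operations and $\tilde O(M^2)$ storage [27, 28].

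### 1.2 Main results

***I. Subspace-constrained greedy coordinate descent (SC-GCD).*** We retain the update (1) and change how $S$ and $J$ are selected.

The *greedy block* from a pool $T\subseteq[n]$ is built from $J=\emptyset$ in at most $\ell$ steps. At each step, let $g'$ be the residual that (1) would produce with the current $J$. Add an index $j\in T$ maximizing $(g'_j)^2/A^\circ_{j,j}$, or stop if this maximum is zero.

This search is cheap when the pool is small. We construct in advance a family of small pools such that every residual is served well by one of them.

> **Algorithm 1 (SC-GCD).** Input: $A$, $b$, block size $\ell$, integer $h\ge\ell$.
> 1. Compute weights $w^1,\dots,w^N$ by Theorem 1.4 with $\eta=1/3$.
> 2. Select $S$ from these weights as in Theorem 1.5(b).
> 3. Compute the numbers $\Gamma_a$ in (9).
> 4. Set $x_S=A_{S,S}^{-1}b_S$, set the other coordinates to zero, and put $g=Ax-b$.
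> 5. Repeat: choose $a$ maximizing $\|g\|_{w^a}^2/\Gamma_a$, form the greedy block from $\operatorname{supp}w^a$, apply (1), and update $g$.

**SC-GCD convergence analysis.** The following bound involves no expectation and no exceptional event.

**Theorem 1.2.** *Let $A$ be psd and $Ax^*=b$. Fix $1\le r<\operatorname{rank}A$, $\delta\in(0,1]$ and $\ell\ge1$. The pivots, and blocks of size at most $\ell$, can be chosen deterministically so that the iterates of (1) satisfy*
$$\|x^k-x^*\|_A^2\le\Big(1-\frac{\lambda^+_{\min}(A)}{(1+\delta)\tau_r(A)}\Big)^{k\ell}\|x^0-x^*\|_A^2\qquad\text{for all }k\ge0.\tag{2}$$
*Either of the following choices achieves this.*

*(a) Use the $d\le\lceil r/\delta\rceil+2r$ pivots of Theorem 1.5(a) and greedy blocks from the pool $[n]$. An iteration takes $O(n\ell(d+\ell))$ operations.*

*(b) Use Algorithm 1 with $h=r+\lceil\max\{4r/\delta,\,100\ell/\delta^2\}\rceil$, which selects $d\le4h$ pivots. The setup reads $\tilde O(nh)$ entries and takes $\tilde O(nh^2+h^4)$ operations. An iteration takes $O(nh)+\tilde O(h^3)$ operations, and the storage is $O(n)+\tilde O(h^2)$.*

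*Remark (Comparison with Theorem 1.1).* Both the factor $\rho^{-1}$ and the spectrum-dependent logarithm have disappeared. The leading term $r/\delta$ in (a) is necessary for the underlying trace bound [15]. Part (b) spends more pivots to make blocks cheap. For fixed $\delta$ and $r\le\ell\le\sqrt n/\operatorname{polylog}n$, an iteration costs $O(n\ell)$, as it does for SC-RCD.

**SC-GCD complexity.** The method can also be accelerated deterministically.

**Theorem 1.3.** *Let $A$, $x^*$ and $r$ be as above, let $\epsilon\in(0,1/2]$, and suppose that a number $0<\mu\le\lambda^+_{\min}(A)$ is given. Put $\kappa=\max\{1,\tau_r(A)/(n\mu)\}$. A deterministic algorithm finds $x$ with $\|x-x^*\|_A^2\le\epsilon\|x^*\|_A^2$ at the following costs.*

*(a) If $r\le\sqrt n/\log^Cn$, where $C$ is an absolute constant, it uses*
$$O\big(n^2\sqrt\kappa\,\log(1/\epsilon)\big)\text{ operations and }O(n)\text{ storage},$$
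*without fast matrix multiplication.*

*(b) For any $r$, it uses*
$$\tilde O\big(nr^{\omega-1}+n^2\sqrt\kappa\,\log(1/\epsilon)\big)\text{ operations and }O(n)+\tilde O(r^2)\text{ storage}.$$

If $A$ is positive definite and $\mu=\lambda_{\min}(A)$, then $\kappa\le\bar\kappa_r$. In kernel ridge regression, the regularization parameter is a valid $\mu$. Neither bound depends on the size of the $r$ largest eigenvalues, even logarithmically.

***II. A deterministic paving framework.*** One construction supplies both the pivots and the pools. For an integer $h\ge1$, define
$$\sigma_h=\min_{0\le r<h}\frac{\tau_r(A)}{h-r}.$$

**Theorem 1.4.** *Given psd $A$, $h\ge1$ and $\eta\in(0,1)$, a deterministic algorithm computes $w^1,\dots,w^N\in\mathbb R^n_{\ge0}$ and $\nu_1,\dots,\nu_N\ge0$ such that*
$$\operatorname{avg}_aw^a=\mathbf 1,\qquad\operatorname{avg}_a\nu_a\le\eta\sigma_h,$$
$$(1-\eta)A-\nu_aI\preceq A[w^a]\preceq(1+\eta)A+\nu_aI\qquad\text{for every }a.\tag{3}$$
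*Each $w^a$ has at most $m=O(h\eta^{-2}\log^4n)$ nonzero entries, and $Nm\le8n$. The algorithm reads $\tilde O(nm)$ entries and uses $\tilde O(nm^{\omega-1}/\eta^2)$ operations and $O(n)+\tilde O(m^2/\eta)$ storage.*

The algorithm reads many small principal submatrices instead of a few columns, which avoids the first obstacle. The identity $\operatorname{avg}_aw^a=\mathbf 1$ lets us overcome the second.

***III. Deterministic Nyström approximation.*** A suitable member of the family contains a good pivot set.

**Theorem 1.5.** *Let $A$ be psd. The following pivot sets can be found deterministically.*

*(a) For $1\le r<n$ and $\delta\in(0,1]$, a set of at most $d=\lceil r/\delta\rceil+2r$ pivots with $\operatorname{tr}A^\circ\le(1+\delta)\tau_r(A)$. This takes $\tilde O(nd/\delta^4)$ entries and $n\operatorname{poly}(d,\log n)$ operations.*

*(b) For $h\ge1$, a set of at most $4h$ pivots with*
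$$\|A^\circ\|\le\frac{2\tau_r(A)}{h-r},\qquad\operatorname{tr}A^\circ\le\frac{h+r}{h-r}\,\tau_r(A)\qquad\text{for all }0\le r<h.$$
*This takes $\tilde O(nh)$ entries, $\tilde O(nh^{\omega-1}+h^{\omega+1})$ operations and $O(n)+\tilde O(h^2)$ storage.*

### 1.3 Related works

**Solvers for large spectral outliers.** Dereziński and Yang [4] obtained $\tilde O(n^2+nr^{\omega-1})$ operations for flat-tailed spectra. Later methods improved the dependence on conditioning and on $r$ [5, 6, 7], and randomized subspace constraints were developed further in [9]. The table compares bounds for positive definite $A$, omitting $\log(1/\epsilon)$.

| Method | Operations | Storage | Deterministic |
|---|---|---|---|
| SC-RCD [1] | $O((n^2+nd^2)\bar\kappa_r)$ | $O(nd)$ | no |
| CD++ [6] | $\tilde O(n^2\sqrt{\bar\kappa_r}+nr^2)$ | $O(n^2)$ | no |
| Dereziński–Sidford [7] | $\tilde O(n^2\sqrt{\bar\kappa_r}+r^\omega)$ | dense sketches of $A$ | no |
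| Theorem 1.3(a), $r\le\sqrt n/\log^Cn$ | $O(n^2\sqrt{\bar\kappa_r})$ | $O(n)$ | yes |
| Theorem 1.3(b) | $\tilde O(n^2\sqrt{\bar\kappa_r}+nr^{\omega-1})$ | $O(n)+\tilde O(r^2)$ | yes |

To our knowledge, these are the first deterministic bounds of this kind. The randomized solver of [7] keeps two advantages: its additive term is $r^\omega$, and it allows $\bar\kappa_r$ to be replaced by a smaller power mean.

**Greedy coordinate descent.** Within a pool, our search is orthogonal matching pursuit with the Gauss–Southwell–Lipschitz score [10]. Greedy methods can be accelerated using an additional random coordinate [11], or by Catalyst at a logarithmic loss [12]. We use a line search toward the momentum point, an idea found in geometric descent [13], and move that point once per epoch. Regenerating pivot columns to save memory is a known device [29].

**Low-rank approximation.** Epperly [3] recently brought the pivot count of RPCholesky close to optimal. Deterministic selection rules with trace guarantees [14, 15, 16] process the entire matrix. Universal sparsifiers [17] are deterministic and read few entries, but their error is additive. Recursive ridge leverage sampling [18, 19] has relative guarantees and is randomized.

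A natural route to bounds like those in Theorem 1.5 is to combine merge-and-reduce [23] with the deterministic sketches of [20, 22]. This produces a single weighted subset. Our solver needs a whole family with average exactly $\mathbf 1$.

**Sparsification and paving.** Pavings were used to analyze block Kaczmarz in [26]. Lemma 2.2 is a version of derandomized matrix concentration [24, 25], with a polynomial potential that can be evaluated exactly. Lemma 2.4 is a one-sided form of the barrier method [21, 22]. The pairing schedule in Section 2.2 is the dimension exchange scheme from load balancing [30].

### 1.4 Organization

Section 2 constructs the paving and derives the Nyström bounds. Section 3 analyzes the solver. Appendix A proves three technical lemmas.

## 2 A general framework for deterministic matrix paving

### 2.1 Splitting a weight vector in two

Fix $h\ge1$. For psd $X$, let $E_j(X)$ be the $j$th elementary symmetric polynomial of its eigenvalues. Define
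$$\xi(X)=E_h(X)/E_{h-1}(X)\quad\text{if }\operatorname{rank}X\ge h,\qquad\xi(X)=0\quad\text{otherwise}.$$
This number can be read from the characteristic polynomial, and it serves as a ridge parameter.

**Lemma 2.1** (Ridge parameter). *For psd $X$ and $0\le r<h$,*
$$\xi(X)\le\frac{\tau_r(X)}{h-r},\qquad\operatorname{tr}\big(X(X+\xi(X)I)^\dagger\big)\le h.$$

By Ky Fan's principle, $\tau_r(X)$ is the minimum of $\operatorname{tr}(QX)$ over orthogonal projectors $Q$ of corank at most $r$. Hence $\tau_r$ is concave, and Lemma 2.1 gives
$$\operatorname{avg}_aw^a=\mathbf 1\quad\Longrightarrow\quad\operatorname{avg}_a\xi(A[w^a])\le\sigma_h.\tag{4}$$

For an accuracy $\zeta\in(0,1]$, set
$$q=\lceil7\log(4n)/\zeta\rceil,\qquad\gamma=\zeta/(8q).$$

**Lemma 2.2** (Balanced signs). *Let $u_1,\dots,u_M\in\mathbb R^n$ satisfy $\sum_ju_ju_j^T\preceq I$ and $\|u_j\|^2\le\gamma$. From their Gram matrix, one can deterministically compute $s_j\in\{\pm1\}$ with*
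$$\Big\|\sum_js_ju_ju_j^T\Big\|\le\zeta,\qquad\Big|\sum_js_j\Big|\le\zeta(M+1/\gamma),$$
*using $O(q^2M^\omega)$ operations and $O(qM^2)$ storage.*

Both lemmas are proved in Appendix A. Together they give the basic step of the construction.

**Lemma 2.3** (Splitting). *Let $w\ge0$ have at most $M$ nonzero entries, and put $\xi=\xi(A[w])$. One can deterministically compute $w^+,w^-\ge0$ with average $w$, each with at most $(1+\zeta)M/2+2h/\gamma$ nonzero entries, such that*
$$(1-\zeta)A[w]-\zeta\xi I\preceq A[w^\pm]\preceq(1+\zeta)A[w]+\zeta\xi I.$$
*This takes at most $M^2$ entries, $\tilde O(q^2M^\omega)$ operations and $\tilde O(qM^2)$ storage.*

*Proof.* Let $H=A[w]+\xi I$ and
$$u_j=\sqrt{w_j}\,(H^\dagger)^{1/2}v_j,\qquad j\in\operatorname{supp}w.\tag{5}$$
Then $\sum_ju_ju_j^T\preceq I$, and Lemma 2.1 gives $\sum_j\|u_j\|^2\le h$. Also $H^{1/2}u_j=\sqrt{w_j}\,v_j$, because $v_j\in\operatorname{range}H$.

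The matrix $K=(\sqrt{w_iw_j}A_{i,j})_{i,j\in\operatorname{supp}w}$ has the same nonzero eigenvalues as $A[w]$. The Gram matrix of the $u_j$ is $K(K+\xi I)^\dagger$. So this Gram matrix and $\xi$ are both computable from one principal submatrix of $A$.

At most $h/\gamma$ indices have $\|u_j\|^2>\gamma$. Give these $s_j=0$, sign the others by Lemma 2.2, and set $w^\pm_j=(1\pm s_j)w_j$. Then
$$A[w^\pm]-A[w]=\pm H^{1/2}\Big(\sum_js_ju_ju_j^T\Big)H^{1/2},$$
which lies between $-\zeta H$ and $\zeta H$. Each support has size at most $h/\gamma+(M+\zeta M+\zeta/\gamma)/2$, which is within the stated bound. ∎

### 2.2 From splitting to paving

We repeatedly merge two weight vectors and split the result. Both halves are kept, so (4) applies in every round.

*Proof of Theorem 1.4.* Put
$$D_0=\lceil\log_2(2n)\rceil,\qquad\zeta=\frac{\eta}{2D_0},\qquad m_0=\lceil2D_0h/\gamma\rceil.$$
Let $D\ge0$ be the least integer with $N=2^D\ge n/m_0$. Then $D\le D_0$. Partition $[n]$ into $N$ sets of size at most $m_0$, labelled by $a\in\{0,1\}^D$. Initially, $w^a$ is $N$ times the indicator of its set, and $\nu_a=0$.

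In round $i=1,\dots,D$, pair the labels $a,a'$ that differ only in bit $i$. Apply Lemma 2.3 to $w=(w^a+w^{a'})/2$, and set
$$(w^a,w^{a'})\leftarrow(w^+,w^-),\qquad\nu_a,\nu_{a'}\leftarrow(1+\zeta)\frac{\nu_a+\nu_{a'}}2+\zeta\,\xi(A[w]).$$
Every round preserves $\operatorname{avg}_aw^a=\mathbf 1$.

*Approximation.* Let $B_i^a$ be the average of the initial matrices $A[w^c]$ over all labels $c$ that agree with $a$ outside the first $i$ bits. A pair in round $i$ satisfies $B_i^a=B_i^{a'}=(B_{i-1}^a+B_{i-1}^{a'})/2$. By induction and Lemma 2.3, after round $i$,
$$(1-\zeta)^iB_i^a-\nu_aI\preceq A[w^a]\preceq(1+\zeta)^iB_i^a+\nu_aI.$$
Since $B_D^a=A$, $(1-\zeta)^D\ge1-\eta$ and $(1+\zeta)^D\le e^{\eta/2}\le1+\eta$, we obtain (3).

*Additive errors.* The merged vectors of any round average to $\mathbf 1$. By (4), a round takes $\bar\nu=\operatorname{avg}_a\nu_a$ to at most $(1+\zeta)\bar\nu+\zeta\sigma_h$. At the end,
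$$\bar\nu\le\big((1+\zeta)^D-1\big)\sigma_h\le\eta\sigma_h.$$

*Cost.* The largest support size $m_i$ after round $i$ satisfies $m_i\le(1+\zeta)m_{i-1}+2h/\gamma$. Hence $m_i\le e^{1/2}(m_0+2Dh/\gamma)\le4m_0$. With $m=\min\{n,4m_0\}$, minimality of $D$ gives $Nm\le8n$. There are $DN/2$ splits, each on at most $2m$ indices. Performing them one at a time, with the weights stored sparsely, gives the stated costs. ∎

### 2.3 Example: Nyström approximation

The next lemma, also proved in Appendix A, removes the logarithms from the pivot count.

**Lemma 2.4** (Pruning). *Suppose that $\sum_{j=1}^M\|u_j\|^2\le h$. From the Gram matrix, one can deterministically select at most $4h$ linearly independent vectors among the $u_j$, in $O(hM^\omega)$ operations, such that every $y$ orthogonal to them satisfies $\sum_j(u_j^Ty)^2\le\|y\|^2/2$.*

*Proof of Theorem 1.5.* Write $\xi_a=\xi(A[w^a])$.

**(a)** Apply Theorem 1.4 with $h=d+1$ and $\eta=\delta^2/10$. Choose $a$ minimizing $r\xi_a+(r+d)\nu_a$. Our choice of $d$ gives
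$$\frac r{h-r}\le\frac\delta{1+\delta}\le\delta-\frac{\delta^2}2,\qquad r+d\le2(h-r).$$
By (4) and the bound on $\operatorname{avg}_a\nu_a$,
$$r\xi_a+(r+d)\nu_a\le(\delta-\delta^2/2+2\eta)\,\tau_r(A).\tag{6}$$

We use derandomized volume sampling [14]. Given vectors $z_j$ for which $X=\sum_jz_jz_j^T$ has rank greater than $d$, it deterministically selects $d$ independent ones in polynomial time. The projector $P$ onto their orthogonal complement satisfies
$$\operatorname{tr}(PX)\le(d+1)E_{d+1}(X)/E_d(X).$$
Apply it to $z_j=\sqrt{w^a_j}\,v_j$, in coordinates obtained by factoring their Gram matrix. If $X=A[w^a]$ has rank at most $d$, select a basis instead. In both cases $\operatorname{tr}(PX)\le h\xi_a$.

Let $Q$ project onto the orthogonal complement of $r$ leading eigenvectors of $A$. Let $\Pi$ project onto $\operatorname{range}P\cap\operatorname{range}Q$. Then $\Pi_1=P-\Pi$ and $\Pi_2=Q-\Pi$ are projectors of ranks at most $r$ and $d$.

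Lemma 2.1 gives $\operatorname{tr}(QX)\ge\tau_r(X)\ge(h-r)\xi_a$, and therefore
$$\operatorname{tr}(\Pi_1X)-\operatorname{tr}(\Pi_2X)=\operatorname{tr}(PX)-\operatorname{tr}(QX)\le r\xi_a.$$
Using both sides of (3),
$$(1-\eta)\operatorname{tr}(\Pi_1A)\le(1+\eta)\operatorname{tr}(\Pi_2A)+r\xi_a+(r+d)\nu_a.$$
Now $\operatorname{tr}(\Pi_1A)-\operatorname{tr}(\Pi_2A)=\operatorname{tr}A^\circ-\tau_r(A)$ and $\operatorname{tr}(\Pi_2A)\le\tau_r(A)$. With (6), this yields
$$(1-\eta)\big(\operatorname{tr}A^\circ-\tau_r(A)\big)\le(\delta-\delta^2/2+4\eta)\tau_r(A)=(\delta-\eta)\tau_r(A)\le(1-\eta)\delta\,\tau_r(A).$$

**(b)** Apply Theorem 1.4 with $\eta=1/3$, and choose $a_*$ minimizing $\xi_a+\nu_a$. By (4),
$$\beta:=\tfrac32(\xi_{a_*}+\nu_{a_*})\le2\sigma_h.$$
Let $S$ be the set selected by Lemma 2.4 from the vectors (5) for $w=w^{a_*}$. If $Pz=z$, then $y=H^{1/2}z$ is orthogonal to the selected vectors. Hence
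$$z^TA[w]z=\sum_j(u_j^Ty)^2\le\tfrac12\big(z^TA[w]z+\xi_{a_*}\|z\|^2\big),$$
so $z^TA[w]z\le\xi_{a_*}\|z\|^2$. The lower bound in (3) now gives
$$\|A^\circ\|=\|PAP\|\le\beta\le2\sigma_h.\tag{7}$$
Since $A^\circ\preceq A$, we also have $\operatorname{tr}A^\circ\le r\|A^\circ\|+\tau_r(A)$, which proves the trace bound.

In both parts, the work beyond the paving consists of $N$ characteristic polynomials and one selection problem, all of size at most $m$. The stated costs follow. ∎

## 3 Analysis of subspace-constrained greedy coordinate descent

### 3.1 Convergence rate of SC-GCD

**Update formulas.** Let $\mathcal X=\{x:A_{S,:}x=b_S\}$. For $x\in\mathcal X$, put
$$y=A^{1/2}(x-x^*),\qquad f(x)=\|y\|^2,\qquad g=Ax-b.$$
The entries $g_j=v_j^Ty$ vanish on $S$, so $Py=y$. Thus $g_j=(Pv_j)^Ty$ and $g=A^\circ(x-x^*)$. Since $y\in\operatorname{range}A$,
$$\|g\|^2=y^TAy\ge\lambda^+_{\min}(A)f(x).\tag{8}$$

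The Gram matrix of the vectors $Pv_j$ is $A^\circ$. As in [1], the update (1) therefore replaces $y$ by $(I-Z_J)y$, where $Z_J$ projects onto $\operatorname{span}\{Pv_j:j\in J\}$. It decreases $f$ by $\|Z_Jy\|^2$.

**Lemma 3.1** (Error decrease). *Let $w\ge0$, $t=\sum_jw_jA^\circ_{j,j}$ and $L\ge\|PA[w]P\|$. Let $\emptyset=J_0\subseteq\dots\subseteq J_\ell$ be the stages of the greedy block from $\operatorname{supp}w$, kept constant after an early stop. Write $G_i=\|Z_{J_i}y\|^2$, and let $g^{(i)}$ be the residual after updating with $J_i$. Then*
$$\|g^{(i)}\|_w^2\le t\,(G_{i+1}-G_i)\quad(i<\ell),\qquad\|g\|_w^2\le\big(\sqrt{t/\ell}+\sqrt L\big)^2G_\ell.$$

*Proof.* Suppose that $j$ is added to $J_i$. Removing from $(I-Z_{J_i})y$ its component along $Pv_j$ decreases its squared norm by $(g^{(i)}_j)^2/A^\circ_{j,j}$. The block projection does at least as well. By the choice of $j$, every $j'$ in the pool satisfies
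$$(g^{(i)}_{j'})^2\le A^\circ_{j',j'}(G_{i+1}-G_i).$$
This also holds after an early stop, when the left side is zero. Summing with weights $w_{j'}$ proves the first claim.

Some $i<\ell$ has $G_{i+1}-G_i\le G_\ell/\ell$, and then $\|g^{(i)}\|_w^2\le tG_\ell/\ell$. Moreover,
$$\|g-g^{(i)}\|_w^2=(Z_{J_i}y)^TPA[w]P(Z_{J_i}y)\le LG_\ell.$$
The triangle inequality proves the second claim. ∎

**Convergence rate.** With $\beta$ from (7), define the computable numbers
$$t_a=\sum_jw^a_jA^\circ_{j,j},\qquad L_a=\tfrac43\beta+\nu_a,\qquad\Gamma_a=\big(\sqrt{t_a/\ell}+\sqrt{L_a}\big)^2.\tag{9}$$
Theorem 1.4 and (7) imply
$$\|PA[w^a]P\|\le L_a,\qquad\operatorname{avg}_aL_a\le3\sigma_h,\qquad\operatorname{avg}_at_a=\operatorname{tr}A^\circ.\tag{10}$$

*Proof of Theorem 1.2.* We prove the rates here and count the costs in Section 3.3.

**(a)** Use the first inequality of Lemma 3.1 with $w=\mathbf 1$, and apply (8) at each stage. Each of the $\ell$ stages multiplies $f$ by at most $1-\lambda^+_{\min}(A)/((1+\delta)\tau_r(A))$, by Theorem 1.5(a). This gives (2).

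**(b)** Let $\Gamma=\operatorname{avg}_a\Gamma_a$. Since $\operatorname{avg}_a\|g\|_{w^a}^2=\|g\|^2$, Lemma 3.1 shows that the next iterate $x^+$ satisfies
$$f(x)-f(x^+)\ge\max_a\frac{\|g\|_{w^a}^2}{\Gamma_a}\ge\frac{\|g\|^2}{\Gamma}.\tag{11}$$
By Minkowski's inequality, (10) and Theorem 1.5(b),
$$\ell\,\Gamma\le\Big(\sqrt{1+\frac{2r}{h-r}}+\sqrt{\frac{3\ell}{h-r}}\Big)^2\tau_r(A)\le\Big(\sqrt{1+\frac\delta2}+\frac{\sqrt3\,\delta}{10}\Big)^2\tau_r(A)\le(1+\delta)\tau_r(A).\tag{12}$$
Put $c=\lambda^+_{\min}(A)/((1+\delta)\tau_r(A))\le1$. By (8), (11) and (12), we have $f(x^+)\le(1-\ell c)f(x)\le(1-c)^\ell f(x)$. ∎

### 3.2 Acceleration

Call a map $x\mapsto x^+$ of $\mathcal X$ into itself a *$\Gamma$-step* if $f(x)-f(x^+)\ge\|Ax-b\|^2/\Gamma$. Let $\mathcal C(x)$ be the point of $\mathcal X$ that agrees with $x$ outside $S$.

Fix an integer $p\ge1$ and put $\theta=\min\{1,\sqrt{p\mu/\Gamma}\}$. We maintain two points $x,z\in\mathcal X$, both initially $x^0$. An *epoch* has two parts.

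1. Repeat $p$ times: move $x$ to a minimizer of $f$ on the line through $x$ and $z$, then apply a $\Gamma$-step to $x$.
2. Among these $p$ line minimizers, let $\tilde x$ have the residual $\tilde g$ of least norm. Set
$$z\leftarrow\mathcal C\big((1-\theta)z+\theta\tilde x-(\theta/\mu)\tilde g\big).$$

**Lemma 3.2.** *If $0<\mu\le\lambda^+_{\min}(A)$, then $f(x)\le2(1+\theta)^{-k}f(x^0)$ after $k$ epochs.*

*Proof.* Let $|u|$ be the norm of the orthogonal projection of $u$ onto $\operatorname{range}A^\circ$. This seminorm ignores the coordinates in $S$.

As $x$ ranges over $\mathcal X$, the vector $x-x^*$ is arbitrary outside $S$. So (8) says that $(A^\circ)^2\succeq\lambda^+_{\min}(A)A^\circ$. Hence $f(x)\ge\mu|x-x^*|^2$ on $\mathcal X$.

Suppose that an epoch takes $(x,z)$ to $(x',z')$. Its first part gives
$$f(x)-f(x')\ge\frac p\Gamma\|\tilde g\|^2\ge\frac{\theta^2}\mu\|\tilde g\|^2,\qquad f(\tilde x)\ge f(x').$$
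The line search gives $\tilde g^T(z-x^*)=\tilde g^T(\tilde x-x^*)=f(\tilde x)$. Using $\tilde g\in\operatorname{range}A^\circ$ and convexity of $|\cdot|^2$,
$$\begin{aligned}\mu|z'-x^*|^2&\le(1-\theta)\mu|z-x^*|^2+\theta\mu|\tilde x-x^*|^2-2\theta f(\tilde x)+\frac{\theta^2}\mu\|\tilde g\|^2\\&\le(1-\theta)\mu|z-x^*|^2+f(x)-(1+\theta)f(x').\end{aligned}$$
Since $1-\theta\le(1+\theta)^{-1}$, the potential $(1+\theta)f(x)+\mu|z-x^*|^2$ shrinks by a factor of at least $1+\theta$. Its initial value is at most $(2+\theta)f(x^0)$. ∎

### 3.3 Implementation and complexity of SC-GCD

The costs in Theorem 1.2 follow from these observations.

- **Initialization.** Once $S$ is known, the diagonal of $A^\circ$ and the first iterate take $O(nd)$ entries and $O(nd^2)$ operations. The diagonal can be computed one entry at a time.
- **Choosing a pool.** All the scores $\|g\|_{w^a}^2$ together take $O(Nm)=O(n)$ operations.
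- **Choosing a block.** Run a partial Cholesky factorization on the principal submatrix indexed by $S\cup\operatorname{supp}w^a$. Eliminate $S$ first and then each greedy index as it is chosen. If $c$ is the current Schur complement column of pivot $j$, update the residual on the pool by $g'\leftarrow g'-c\,g'_j/c_j$. Here $g'_j\ne0$ ensures $c_j>0$. This takes $O(mh^2)$ operations and $O(mh)$ storage, and back substitution yields (1).
- **Updating the residual.** The change in $x$ is supported on $S\cup J$. Generating these columns one at a time updates $g$ with $O(nh)$ operations and $O(n)$ storage.

For Theorem 1.2(a), store the $n\times d$ Cholesky factor and extend it by at most $\ell$ columns in each iteration. This takes $O(n\ell(d+\ell))$ operations.

*Proof of Theorem 1.3.* Start from $x^0=\mathcal C(0)$. The map $\mathcal C$ replaces $y$ by $Py$, so $f(x^0)\le\|x^*\|_A^2$. In each part, we construct a $\Gamma$-step with a computable $\Gamma\le3\tau_r(A)/r$. If $\Gamma=0$, then $A^\circ=0$ and $x^0$ is already a solution.

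Take $p=\lceil n/r\rceil$. Then $\theta\ge(3\kappa)^{-1/2}$, and Lemma 3.2 shows that $O(\sqrt\kappa\log(1/\epsilon))$ epochs suffice. A line search costs $O(n)$ when the residuals of $x$ and $z$ are stored. Updating $z$ and its residual costs $O(n^2)$ per epoch.

**(a)** Use Theorem 1.2(b) with $\ell=r$ and $\delta=1$, so that $h=101r$. By (11) and (12), an iteration is a $\Gamma$-step with $\Gamma\le2\tau_r(A)/r$. For $C$ large enough, the setup costs $O(n^2)$, an iteration costs $O(nr)$, and the storage is $O(n)$. Thus an epoch costs $O(n^2)$.

**(b)** Compute the paving with $h=2r$ and $\eta=1/3$, and omit the pruning. Instead, let $S$ index a maximal independent subset of $\{v_j:j\in\operatorname{supp}w^{a_*}\}$, and store $A_{S,S}^{-1}$. This setup takes $\tilde O(nr^{\omega-1})$ operations and $O(n)+\tilde O(r^2)$ storage. Now $PA[w^{a_*}]P=0$, so (7) and (10) still hold.

Choose $a$ maximizing $\|g\|_{w^a}^2/L_a$, and set
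$$x^+=\mathcal C\big(x-\operatorname{diag}(w^a)g/L_a\big).$$
This subtracts $L_a^{-1}\sum_jw^a_jg_jPv_j$ from $y$. By (10), $\|\sum_jw^a_jg_jPv_j\|^2\le L_a\|g\|_{w^a}^2$. Expanding the square gives
$$f(x)-f(x^+)\ge\frac{\|g\|_{w^a}^2}{L_a}\ge\frac{\|g\|^2}{\Gamma},\qquad\Gamma=\operatorname{avg}_aL_a\le\frac{3\tau_r(A)}r.$$
The step changes at most $2m$ coordinates and costs $O(nm)=\tilde O(nr)$. Thus an epoch costs $\tilde O(n^2)$. ∎

## 4 Conclusion

The SC-RCD rate can be guaranteed on every input, because one deterministic paving supplies both a good constraint and good blocks. With acceleration, the resulting solver needs $O(n^2\sqrt{\bar\kappa_r}\log(1/\epsilon))$ operations and linear storage for up to $\sqrt n/\operatorname{polylog}n$ outliers.

These results are for exact arithmetic. The setup has large logarithmic factors, and we make no claim about its practical speed or stability. It remains open whether the $r^\omega$ term and the smaller power means of [7] can be reached deterministically.

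## Appendix A: Deterministic paving technical proofs

*Proof of Lemma 2.1.* Both claims are immediate if $\operatorname{rank}X<h$. Otherwise, write $E_j=E_j(X)$, and let $E_j^{(i)}$ be the same polynomial with $\lambda_i$ omitted. Then $E_j=E_j^{(i)}+\lambda_iE_{j-1}^{(i)}$, where $E^{(i)}_{-1}=0$.

Every set of $h$ indices contains at least $h-r$ indices greater than $r$. Therefore
$$(h-r)E_h\le\sum_{i>r}\lambda_iE_{h-1}^{(i)}\le\tau_r(X)E_{h-1},$$
which is the first claim.

Newton's inequality $E_h^{(i)}E_{h-2}^{(i)}\le(E_{h-1}^{(i)})^2$ gives $E_h^{(i)}E_{h-1}\le E_hE_{h-1}^{(i)}$. With $\xi=\xi(X)$, this says that $E_h^{(i)}\le\xi E_{h-1}^{(i)}$. Hence $E_h\le(\lambda_i+\xi)E_{h-1}^{(i)}$, and
$$\sum_i\frac{\lambda_i}{\lambda_i+\xi}\le\frac1{E_h}\sum_i\lambda_iE_{h-1}^{(i)}=h.\qquad∎$$

*Proof of Lemma 2.2.* We choose the signs in order. After $i$ choices, define
$$Y^\pm=3I+\sum_{j\le i}(\pm s_j-\zeta/2)u_ju_j^T.$$
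Define two $1\times1$ matrices in the same way, with every $u_j$ replaced by the scalar $\min\{\gamma,1/M\}^{1/2}$. These scalars also satisfy the hypotheses of the lemma. All four matrices are $\succeq I$, both at each stage and along the segments joining successive stages. Let $\Phi$ be the sum of the traces of their $q$th powers. Initially $\Phi\le4n\cdot3^q$.

*Choice of signs.* For one of the matrices $Y$ and its next vector $u$, put
$$\varphi(c)=\operatorname{tr}(Y+cuu^T)^q,\qquad m_j(c)=u^T(Y+cuu^T)^ju.$$
Hölder's inequality gives $m_im_j\le m_0m_{i+j}$ on these segments. Also $m_{q-2}\le m_{q-1}$ there, since the matrix is $\succeq I$. Consequently,
$$\varphi'=q\,m_{q-1},\qquad\varphi''=q\sum_{i+j=q-2}m_im_j\le q\gamma\,\varphi'=\frac\zeta8\varphi'.$$
Thus $e^{-\zeta c/8}\varphi'(c)$ is non-increasing. For $s\in\{\pm1\}$ and $c=\pm s-\zeta/2$, integration gives
$$\varphi(c)-\varphi(0)\le\varphi'(0)\frac{e^{\zeta c/8}-1}{\zeta/8}\le\varphi'(0)\Big(c+\frac{\zeta c^2}8\Big)\le\pm s\,\varphi'(0).$$
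The sum of the four bounds is linear in $s$. We choose the sign that makes it nonpositive, so $\Phi$ never increases.

At the end, every eigenvalue of the four matrices is at most $3(4n)^{1/q}\le3e^{\zeta/7}\le3+\zeta/2$. Hence
$$\pm\sum_js_ju_ju_j^T=Y^\pm-3I+\frac\zeta2\sum_ju_ju_j^T\preceq\zeta I.$$
The scalar version of this inequality gives $|\sum_js_j|\le\zeta\max\{M,1/\gamma\}$.

*Cost.* A decision requires only the four numbers $u_j^TY^{q-1}u_j$. Let $U$ have columns $u_j$, and consider the formal series
$$K(t)=U^T(I-tY)^{-1}U\pmod{t^q}.$$
The required number is the coefficient of $t^{q-1}$ in $K_{j,j}$. Initially $K=U^TU/(1-3t)$.

Suppose that a set $F$ of indices is processed, and let the diagonal matrix $C$ hold their coefficients $\pm s_j-\zeta/2$. By the Woodbury identity, $K$ becomes
$$K+tK_{:,F}(I-tCK_{F,F})^{-1}CK_{F,:}.$$
Given $K$ on an interval of indices, sign its first half recursively, use this formula to update $K$ on the second half, and recurse there. A product or inverse of these truncated series takes $O(q^2)$ matrix products. The cost satisfies $T(M)=2T(M/2)+O(q^2M^\omega)$, so $T(M)=O(q^2M^\omega)$. The storage is $O(qM^2)$. ∎

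*Proof of Lemma 2.4.* Put $W=\sum_ju_ju_j^T$. Let $\mathcal L$ be the orthogonal complement of the vectors selected so far, and let $W_{\mathcal L}$ be the compression of $W$ to $\mathcal L$, with eigenvalues $\mu_i$. We maintain a number $t$ such that
$$t\|W_{\mathcal L}\|<1,\qquad\sum_ix_i\le h,\qquad\text{where }x_i=\frac{\mu_i}{1-t\mu_i}.$$
This holds initially with $t=0$. If $W_{\mathcal L}=0$ at any stage, we stop, and the conclusion holds.

Otherwise, increase $t$ to $t'=t+1/(2h)$. Since $x_i\le h$, we still have $t'\|W_{\mathcal L}\|<1$. The new terms satisfy
$$x_i'=\frac{x_i}{1-x_i/(2h)}\le2x_i,\qquad x_i'-x_i=\frac{x_ix_i'}{2h}\le\frac{(x_i')^2}{2h}.$$

Let $R=(I-t'W_{\mathcal L})^{-1}$ on $\mathcal L$, extended by zero, so that $\sum_ix_i'=\operatorname{tr}(WR)$. Selecting a vector with $u_j^TRu_j>0$ replaces $R$ by $R-Ru_ju_j^TR/(u_j^TRu_j)$. This lowers $\operatorname{tr}(WR)$ by
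$$\frac{u_j^TRWRu_j}{u_j^TRu_j}.$$
Over all $j$, the numerators sum to $\sum_i(x_i')^2$ and the denominators sum to $\sum_ix_i'\le2h$. A vector with zero denominator also has zero numerator. The best ratio is therefore at least $\sum_i(x_i')^2/(2h)$, and selecting that vector restores the invariant. It is independent of the earlier ones because $Ru_j\ne0$.

After $4h$ steps we have $t=2$, so $\|W_{\mathcal L}\|<1/2$.

To compute the ratios, let $K$ be the current Schur complement of the Gram matrix, and put $K'=K(I-t'K)^{-1}$. The entries of $K'$ are $u_i^TRu_j$, so the $j$th ratio is $\|K'_{:,j}\|^2/K'_{j,j}$. Each step thus takes $O(M^\omega)$ operations. ∎
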